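# How Much Coupling Does a Fast Proximal Augmented Lagrangian Method Need? Tight Bounds for Deterministic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

For linearly constrained separable convex problems, Lu, Li, Lin and Yan obtained the rate $O(1/K^2)$ with a subproblem that couples all blocks, and the rate $O(1/K)$ with one that splits. We determine the best rates between these extremes, for deterministic methods in high dimension. An iteration may evaluate a gradient of the smooth part and minimize the nonsmooth part plus any strongly convex quadratic. We measure the quadratic by a *coupling number*, which is at most its condition number and equals one when it splits. For every fixed constraint matrix that does not decompose, and every schedule of coupling numbers, we find the optimal worst-case error up to a factor depending only on that matrix. The rate $O(1/K^2)$ is attainable exactly when a constant fraction of the iterations may have coupling number $\Omega(K^2)$. If $N$ subproblems are unrestricted and the others split, the optimal rate is $\Theta(\min\{1/N^2,1/K\})$.

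## 1 Introduction

We study the complexity of the convex problem with $n\ge2$ blocks

$$
\min_x\ f(x)=\sum_{i=1}^n\big(g_i(x_i)+h_i(x_i)\big),\qquad\text{s.t.}\quad Ax=\sum_{i=1}^nA_ix_i=b. \tag{1}
$$

The blocks $x_i$ are matrices with $d$ columns, stacked into $x\in\mathbb R^{m\times d}$. Each $g_i$ is convex with an $L$-Lipschitz gradient, and each $h_i$ is proper, closed and convex. Write $g=\sum_ig_i$ and $h=\sum_ih_i$. Variables carry the Frobenius norm, and $\|A\|$ is the spectral norm. We assume a saddle point $(x^*,\lambda^*)$ with $\|x^*\|\le D_x$ and $\|\lambda^*\|\le D_\lambda$. The positive numbers $L,D_x,D_\lambda$ are known.

Lu et al. (2016) gave two accelerated methods for (1). Both linearize $g$. The Fast Proximal Augmented Lagrangian Method (Fast PALM) keeps the augmented term and converges at the rate $O(1/K^2)$. Its subproblem involves all blocks at once, which they identify as its main limitation. Fast PL-ADMM-PS also linearizes the augmented term. Its blocks are updated in parallel, but terms of order $1/K$ remain. Xu (2017, Remark 2.1) met the same obstacle.

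There are many possible compromises. One could solve the joint subproblem only occasionally, keep it well conditioned, or split off just one of the blocks. We ask how much acceleration survives each of them.

Previous work settles the two ends. Without constraints, $LD_x^2/K^2$ is optimal (Nemirovski and Yudin 1983; Nesterov 2004). If $A$ is accessed only through products, the additional term $\|A\|D_xD_\lambda/K$ is necessary (Ouyang and Xu 2021). Accelerated primal-dual methods attain this rate (Chen, Lan and Ouyang 2014; Ouyang et al. 2015; Driggs et al. 2024). Bounds of order $1/K$ also hold when nonsmooth functions are accessed one at a time (Woodworth and Srebro 2016; Li and Lin 2019). Recent lower bounds treat distributed gradient methods for saddle problems (Luo, Rodomanov and Stich 2026) and the linearized ADMM map (Chen et al. 2026). These $1/K$ bounds do not allow the subproblem of Fast PALM.

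Our results are the following.

- We prove a lower bound for deterministic methods that choose arbitrary strongly convex quadratics in their subproblems. It holds for every fixed $A$ that does not decompose, provided $d\ge5m^3K$. The method may know $A$ completely.
- We match this bound, up to a factor depending only on $A$, by linearizing a suitable fraction of the augmented term in Fast PALM. This gives the optimal rate for every schedule of coupling numbers, with no logarithmic gap.

Table 1 lists some cases.

| Restriction on the subproblems | Example | Optimal error |
|---|---|---|
| All split | Fast PL-ADMM-PS | $\Theta(1/K)$ |
| Bounded coupling number | PALM with fixed parameters | $\Theta(1/K)$ |
| Coupling number $O(k^p)$ at step $k$, $0\le p\le2$ | Fast PALM ($p=2$) | $\Theta(K^{-1-p/2})$ |
| $N$ unrestricted, the others split | Hybrids of the two methods | $\Theta(\min\{N^{-2},K^{-1}\})$ |

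*Table 1: Optimal rates of deterministic methods that linearize $g$. Here $A$ does not decompose, $A,L,D_x,D_\lambda$ are fixed, and $d\ge5m^3K$.*

## 2 Lower Bound for Methods with Coupled Subproblems

We use two measures of error:

$$
\mathcal G(x)=f(x)-f(x^*)+\langle\lambda^*,Ax-b\rangle,\qquad
\mathcal E(x)=f(x)-f(x^*)+2D_\lambda\|Ax-b\|.
$$

They satisfy $\mathcal G\ge0$ and $\mathcal G(x)+D_\lambda\|Ax-b\|\le\mathcal E(x)$. We bound $\mathcal G$ from below and $\mathcal E$ from above. The convergence function of Lin, Liu and Li (2015) and Lu et al. (2016) adds a fixed multiple of $\|Ax-b\|^2$ to $\mathcal G$. It lies between $\mathcal G$ and $\mathcal E+O(\mathcal E^2)$, so our rates apply to it too.

A *method* knows $A,b,L,D_x,D_\lambda$ and has unlimited computation. In iteration $k$ it chooses a point $y^k$ and receives $g(y^k)$ and $\nabla g(y^k)$. It then chooses $q_k$ and a positive definite operator $M_k$ on $\mathbb R^{m\times d}$. It receives the minimizer and optimal value of

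$$
\min_x\ h(x)+\langle q_k,x\rangle+\tfrac12\langle x,M_kx\rangle. \tag{2}
$$

We call this a *linearized* iteration and set $L_k=L$. We also allow an *exact* iteration, which has $g+h$ in place of $h$ in (2), and for which we set $L_k=0$. All choices, including the output, may depend on earlier answers in any deterministic way.

A *cut* $S$ divides the blocks into two nonempty groups. Let $J_S$ change the sign of the rows in one group. The *coupling number* of $M$ is

$$
\kappa(M)=\min_S\ \max_{x\ne0}\ \frac{\langle J_Sx,MJ_Sx\rangle}{\langle x,Mx\rangle}.
$$

It lies between one and the condition number of $M$. It equals one exactly when the quadratic separates across some cut, however ill conditioned the two parts are. Thus Jacobian steps and single-block Gauss–Seidel steps have coupling number one. For a fixed cut, the maximum is the familiar condition number under two-block Jacobi preconditioning (Axelsson 1994).

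We call $A$ *connected* if $\ker A\subset\mathbb R^m$ is not invariant under any $J_S$. Otherwise (1) decomposes into two independent problems. The constraints $x_1=\dots=x_n$ and $x_1+\dots+x_n=b$ are both connected.

For an iteration with coupling number $\kappa_k$, define its *progress at accuracy* $\epsilon$ by

$$
\pi_k(\epsilon)=\min\left\{\sqrt{\frac{\epsilon}{L_kD_x^2}},\ \frac{\sqrt{\kappa_k}\,\epsilon}{\|A\|D_xD_\lambda}\right\}. \tag{3}
$$

Throughout, $1/0=\infty$ and $1/\infty=0$.

**Theorem 1.** *For every connected $A=[A_1,\dots,A_n]$ there is $c_A\in(0,1)$ with the following property. Let $L,D_x,D_\lambda,\epsilon>0$, $K\ge1$ and $d\ge5m^3K$. For every deterministic method with at most $K$ iterations, there is an instance of (1) on which the output $x$ satisfies*

$$
\mathcal G(x)\ge\epsilon\qquad\text{unless}\qquad\sum_k\pi_k(\epsilon)>c_A,
$$

*where $\kappa_k=\kappa(M_k)$. For $A=[1,-1]$ one may take $c_A=1/48$.*

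In the hard instance, $b=0$, each $g_i$ is quadratic, and each $h_i$ is a quadratic restricted to a subspace.

Taking the larger of the known lower bounds does not give Theorem 1. An instance without a smooth part is solved to any accuracy by one sufficiently coupled subproblem. An instance without constraints is solved at the rate $1/K^2$ by split steps. Simulating (2) by about $\sqrt{\kappa_k}$ split steps does not give it either, since a single unrestricted subproblem then has unbounded cost.

Our proof puts both obstacles in series and uses the cheaper one against each query. The resisting oracle is due to Nemirovski and Yudin (1983). Chains that alternate between blocks appear in Arjevani and Shamir (2015) and Woodworth and Srebro (2016). The new step is Proposition 4, which stops a coupled subproblem exactly at a cost proportional to $\sqrt{\kappa_k}$. Its cancellation was suggested by transmission zeros in network synthesis (Darlington 1939).

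## 3 Fast PALM with Partial Linearization

A *schedule* specifies, for each iteration, its type $L_k\in\{L,0\}$ and a bound $\kappa_k\in[1,\infty]$ on its coupling number. We require $\kappa_k<\infty$ in exact iterations. Define $\pi_k$ by (3) with these bounds, and let $\epsilon_K$ be the unique positive root of

$$
\sum_{k=1}^K\pi_k(\epsilon)=1. \tag{4}
$$

Algorithm 1 linearizes the fraction $1/\kappa_k$ of the augmented term.

**Algorithm 1.** Fix $\beta>0$. Set $x^0=z^0=0$, $\lambda^0=0$ and $T_0=0$. For $k=1,2,\dots$:

1. Let $t_k$ be the positive root of
$$
t_k^2\left(\frac{L_k}{T_{k-1}+t_k}+\frac{\beta\|A\|^2}{\kappa_k}\right)=1. \tag{5}
$$
Set $T_k=T_{k-1}+t_k$, $\theta_k=t_k/T_k$ and $y^k=(1-\theta_k)x^{k-1}+\theta_kz^{k-1}$.

2. Let $\hat g_k$ be the linearization of $g$ at $y^k$, or $g$ itself in an exact iteration. Compute
$$
\begin{aligned}
z^k=\operatorname*{argmin}_x\ &\hat g_k(x)+h(x)+\langle\lambda^{k-1},Ax\rangle+\frac{\beta t_k}{2}\|Ax-b\|^2\\
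&+\frac1{2t_k}\|x-z^{k-1}\|^2-\frac{\beta t_k}{2\kappa_k}\|A(x-z^{k-1})\|^2.
\end{aligned} \tag{6}
$$

3. Set $x^k=(1-\theta_k)x^{k-1}+\theta_kz^k$ and $\lambda^k=\lambda^{k-1}+\beta t_k(Az^k-b)$.

**Proposition 1.** *Subproblem (6) has coupling number at most $\kappa_k$. For every $\lambda$, the quantity*

$$
T_k\big(f(x^k)-f(x^*)+\langle\lambda,Ax^k-b\rangle\big)+\tfrac12\|z^k-x^*\|^2+\tfrac1{2\beta}\|\lambda^k-\lambda\|^2
$$

*is nonincreasing in $k$, where the first term is zero for $k=0$.*

**Theorem 2.** *Let $A\ne0$ and $\beta=D_\lambda^2/D_x^2$. For every schedule, every $d$ and every $K\ge1$, Algorithm 1 satisfies $\mathcal E(x^K)\le20\epsilon_K$.*

With $\kappa_k=\infty$ and $L_k=\beta=L$, Algorithm 1 is Fast PALM. With $\kappa_k=1$ it updates all blocks in parallel and is close to the method of Driggs et al. (2024). Its analysis follows Tseng (2008), Lu et al. (2016) and Xu (2017). What we add is rule (5), which handles coupling bounds in any order without knowing the later ones.

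## 4 Optimal Rates

The *optimal error* of a schedule is the infimum, over deterministic methods that obey it, of the worst-case error after $K$ iterations.

**Theorem 3.** *Let $A$ be connected and $d\ge5m^3K$. For either $\mathcal G$ or $\mathcal E$, the optimal error lies between $c_A^2\epsilon_K$ and $20\epsilon_K$. If all iterations are linearized and $\kappa_{(1)}\ge\dots\ge\kappa_{(K)}$ are the sorted bounds, then $\mu/4\le\epsilon_K\le\mu$, where*

$$
\mu=\max_{0\le j\le K}\ \min\left\{\frac{LD_x^2}{j^2},\ \frac{\|A\|D_xD_\lambda}{\sum_{k>j}\sqrt{\kappa_{(k)}}}\right\}. \tag{7}
$$

For the rest of this section, all iterations are linearized and the assumptions of Theorem 3 are in force.

### Hybrids of Fast PALM and Fast PL-ADMM-PS

**Corollary 1.** *If $N$ iterations are unrestricted and the other $K-N$ have coupling number at most $\kappa$, then the optimal error is, up to factors depending only on $A$,*

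$$
\frac{LD_x^2}{K^2}+\min\left\{\frac{LD_x^2}{N^2},\ \frac{\|A\|D_xD_\lambda}{\sqrt\kappa\,K}\right\}.
$$

Take $\kappa=1$. No hybrid then improves the order of the better of two pure strategies: $N$ joint steps, or $K$ split steps. In particular, with the other parameters fixed, $O(\sqrt K)$ joint solves leave the rate at $1/K$. The case $N=0$ shows that splitting off a single block in each iteration already loses the rate $1/K^2$, even if that block is chosen adaptively.

### Comparison of PALM and Fast PALM

**Corollary 2.** *Fix $A,L,D_x,D_\lambda$, and take one schedule for each $K$. The optimal error is $O(1/K^2)$ if and only if there is $\delta>0$ such that, for every $K$, at least $\delta K$ iterations have $\kappa_k\ge\delta K^2$. If $\kappa_k=\Theta(k^p)$ with $0\le p\le2$, the optimal error is $\Theta(K^{-1-p/2})$.*

PALM uses the fixed matrix $LI+\beta A^TA$, so no deterministic extrapolation built on its subproblem beats the rate $1/K$. Fast PALM uses $L\theta_kI+\theta_k^{-1}A^TA$, whose condition number has order $k^2$. Corollary 2 shows that this order cannot be lowered.

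The growing *penalty* of Fast PALM, on the other hand, can be avoided. He and Yuan (2010) obtained acceleration with a fixed penalty when the objective is not linearized. In the linearized case it suffices to accumulate the linear models, as in Nesterov (2005).

**Proposition 2.** *Fix $\rho>0$. Run Algorithm 1 with $L_k=L$, $\kappa_k=\infty$ and $\beta=\rho L$, replacing (6) by*

$$
z^k=\operatorname*{argmin}_x\ h(x)+\frac\rho2\|Ax-b\|^2+\frac1{T_k}\Big(\langle p_k,x\rangle+\frac12\|x\|^2\Big),
$$

*where $p_k=\sum_{j\le k}t_j\nabla g(y^j)+A^T\big(t_k\lambda^{k-1}+\sum_{j<k}t_j\lambda^j\big)$. Then*

$$
\mathcal E(x^K)\le\frac{2LD_x^2+8D_\lambda^2/\rho}{K^2}.
$$

Here the coupling grows because the proximal weight decreases.

## 5 Conclusions

For deterministic methods in high dimension, and any fixed connected constraint matrix, equation (4) gives the optimal error up to a constant factor. The two methods of Lu et al. (2016) sit at the ends of this trade-off. The full rate $O(1/K^2)$ needs subproblems that couple every block as strongly, in order of magnitude, as those of Fast PALM, in a constant fraction of the iterations. We have not treated randomized methods or non-quadratic augmentation, and we have not optimized $c_A$.

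---

# Supplementary Material

Section A contains two lemmas from linear algebra. Section B proves the lower bound, and Section C proves the upper bounds and the rates.

## A Some Lemmas

In Sections A and B, the indices $i,j,l\in\{1,\dots,m\}$ refer to rows of $x$, and $\delta_l$ is the $l$-th unit vector of $\mathbb R^m$.

A *link* is a tuple $(i,j,v,\eta)$, with $i$ and $j$ in different blocks, such that $Av=0$, $\|v\|=1$, and $s=A^T\eta$ satisfies

$$
v_is_i=1,\qquad v_js_j=-1,\qquad v_ls_l=0\quad(l\ne i,j).
$$

Its *reverse* $(j,i,v,-\eta)$ is also a link.

**Lemma 1.** *If $A$ is connected, then every cut has a link with $i$ and $j$ on opposite sides.*

*Proof.* Take the reduced row echelon form of $A$. For a nonpivot index $j$, let $v^j$ be the kernel vector that equals one at $j$ and zero at the other nonpivot indices. These vectors form a basis of $\ker A$. If each were supported on one side of the cut, the kernel would be invariant under $J_S$.

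Hence $v^j_i\ne0$ for some $j$ and some pivot index $i$ on the opposite side. Let $s$ be the echelon row with pivot $i$. It lies in the range of $A^T$, its support meets that of $v^j$ only within $\{i,j\}$, and $\langle s,v^j\rangle=0$. Rescaling $v^j$ and $s$ gives the link. ∎

Fix one such link for each cut, together with its reverse. These links form a connected graph on the blocks. Put

$$
\nu=\|A\|\max\|\eta\|,\qquad c_A=\frac1{6(n+2)\nu}, \tag{8}
$$

where the maximum is over the chosen links. Each satisfies $1\le1/|v_i|=|s_i|\le\nu$. For $A=[1,-1]$ we have $v=(1,1)^T/\sqrt2$ and $\eta=\sqrt2$, so $\nu=2$ and $c_A=1/48$.

**Lemma 2.** *Let $J=J_S$ and $\kappa\ge1$.*

*(a) Suppose $M\succ0$, $JMJ\preceq\kappa M$, and $Q\succeq0$ commutes with $J$. Then $H=M+Q$ satisfies $JH^{-1}J\preceq\kappa H^{-1}$.*

*(b) Suppose $W\in\mathbb R^{m\times m}$, $W\succ0$ and $JWJ\preceq\kappa W$. Let $i,j$ lie on opposite sides of $S$, and let $Z$ be a set of other indices. In the principal submatrix of $W$ on $\{i,j\}\cup Z$, let $\Gamma$ be the $2\times2$ Schur complement obtained by eliminating $Z$. Then $\Gamma\succ0$ and*

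$$
\Gamma_{ij}^2\le\frac\kappa4\det\Gamma.
$$

*Proof.* (a) We have $JHJ\preceq\kappa H$. Invert both sides and conjugate by $J$.

(b) For $t\in\mathbb R^2$, the value $t^T\Gamma t$ is the minimum of $u^TWu$ over vectors $u$ supported on $\{i,j\}\cup Z$ with $(u_i,u_j)=t$. Thus $\Gamma\succ0$. Replacing $u$ by $Ju$ shows that $J_0\Gamma J_0\preceq\kappa\Gamma$ for $J_0=\operatorname{diag}(1,-1)$. The determinant of the difference is nonnegative, so

$$
(\kappa-1)^2\Gamma_{ii}\Gamma_{jj}\ge(\kappa+1)^2\Gamma_{ij}^2.
$$

Therefore $4\kappa\Gamma_{ij}^2\le(\kappa-1)^2\det\Gamma\le\kappa^2\det\Gamma$. ∎

## B Analysis of the Lower Bound

We take $b=0$ and build the instance while the method runs. Call a matrix *local* if its nonzero rows lie in one block. The construction maintains:

- an orthonormal list of *directions* in $\mathbb R^d$;
- a separable convex quadratic $g$ that depends on $x$ only through the products $xe$ with listed directions $e$;
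- a subspace $\mathcal N$ spanned by local matrices, so that the indicator $h$ of $\mathcal N^\perp$ is separable;
- matrices $\hat x,\hat\lambda$, a local matrix $\phi$, and a number $P>0$.

The rows of $\hat x,\hat\lambda,\phi$ and of all elements of $\mathcal N$ lie in the span of the directions. Between iterations the following invariants hold:

$$
A\hat x=0,\qquad\hat x\perp\mathcal N,\qquad\langle\phi,\hat x\rangle=1, \tag{I1}
$$

$$
\nabla g(\hat x)+A^T\hat\lambda+P\phi\in\mathcal N, \tag{I2}
$$

$$
\langle\phi,w\rangle=0\quad\text{for every minimizer }w\text{ returned so far}. \tag{I3}
$$

Thus $(\hat x,\hat\lambda)$ satisfies the optimality conditions except for the residual $P\phi$.

Queries are answered using the current $g$ and $h$. A returned minimizer and its value stay correct if we add constraints that it satisfies, or nonnegative terms that vanish at it. A gradient answer stays correct if we add the square of a linear form that vanishes at the query point.

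A unit vector $e\in\mathbb R^d$ is *fresh* if it is orthogonal to all listed directions and to the rows of all previous gradient query points and returned minimizers. It joins the list when used.

**Two operations.** Take a link $(i,j,v,\eta)$ with $i$ in the block of $\phi$, a fresh $e$, and a scale $V>0$. Put

$$
\phi_i=\frac{\delta_ie^T}{Vv_i},\qquad\phi_j=\frac{\delta_je^T}{Vv_j},\qquad Z=\{l\ne i,j:s_l\ne0\}.
$$

To *attach* the link, add $Vve^T$ to $\hat x$, adjoin $\phi-\phi_i$ and all $\delta_le^T$ with $l\in Z$ to $\mathcal N$, and replace $\phi$ by $\phi_i$.

The new generators are local. They are orthogonal to the new $\hat x$, since $\langle\phi,\hat x\rangle=\langle\phi_i,\hat x\rangle=1$ and $v_l=0$ on $Z$. They are orthogonal to all earlier minimizers, by (I3) and freshness. Also, $\nabla g(\hat x)$ is unchanged. Hence the invariants and all earlier answers are preserved.

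To *cross* the link, attach it, then replace $\phi_i$ by $\phi_j$ and add $P\eta e^T/V$ to $\hat\lambda$. This also preserves the invariants, because $1/v_i=s_i$ and $1/v_j=-s_j$ give

$$
\phi_i-\phi_j-\frac{A^T\eta e^T}{V}=-\frac1V\sum_{l\in Z}s_l\delta_le^T\in\mathcal N.
$$

Increments along different directions are orthogonal, so their squared norms add.

The next two propositions give two ways to answer a subproblem. We check at the end that the required directions exist.

**Proposition 3.** *Let $V>0$ and $\sigma\in(0,1)$. Any linearized subproblem can be answered, preserving the invariants and all earlier answers, so that:*

- *$\|\hat x\|^2$ increases by $2V^2$, and $\hat\lambda$ is unchanged;*
- *$g$ gains a quadratic term in two new directions, with Hessian norm at most $2P\nu^2/(\sigma V^2)$;*
- *$P$ is replaced by $(1-\sigma)P$.*

*Proof.* Attach a link at scale $V$, and let $\phi_i$ be the resulting matrix. Answer the subproblem. Then choose a fresh $e'$, now orthogonal to the rows of this answer too. Put $\phi'=\delta_ie'^T/(Vv_i)$. Add $Vve'^T$ to $\hat x$, and add to $g$ the single-block term

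$$
\frac P{2\sigma}\big\langle\phi_i-(1-\sigma)\phi',x\big\rangle^2.
$$

Its gradient at the new $\hat x$ is $P\phi_i-(1-\sigma)P\phi'$. So the invariants hold with $\phi'$ and $(1-\sigma)P$. Its Hessian norm is at most $2P/(\sigma V^2v_i^2)\le2P\nu^2/(\sigma V^2)$.

The new term vanishes at all gradient query points so far and at the minimizers of earlier iterations. The current subproblem does not involve $g$. Hence all answers remain correct. ∎

**Proposition 4.** *Let $V>0$. Any linearized or exact subproblem with coupling number $\kappa$ can be answered, preserving the invariants and all earlier answers, so that $g$ and $P$ are unchanged and:*

- *$\|\hat x\|^2$ increases by at most $(n+1)V^2$;*
- *$\|\hat\lambda\|^2$ increases by at most $(n+3)\kappa P^2\nu^2/(\|A\|^2V^2)$.*

*Proof.* Let $S$ attain the minimum in $\kappa(M_k)$, and let $(i,j,v,\eta)$ be its link. First cross at most $n-1$ links at scale $V$ to bring $\phi$ into the block of $i$.

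The subproblem minimizes $\langle q,x\rangle+\frac12\langle x,Hx\rangle$ over $\mathcal N^\perp$, up to a constant. In a linearized iteration $(H,q)=(M_k,q_k)$. In an exact iteration $(H,q)=(M_k+\nabla^2g,\ q_k+\nabla g(0))$. Since $g$ is separable, Lemma 2(a) applies in both cases.

*Step 1: choice of directions.* Choose a fresh $e$ such that

$$
\langle\delta_le^T,H^{-1}q\rangle=0,\qquad\langle\delta_le^T,H^{-1}(\delta_{l'}\bar e^T)\rangle=0 \tag{9}
$$

for all $l,l'$ and all listed directions $\bar e$. Choose $e'$ in the same way, counting $e$ as listed. The resulting conditions are symmetric in $e$ and $e'$.

Define $W_{ll'}=\langle\delta_le^T,H^{-1}(\delta_{l'}e^T)\rangle$, and define $W'$ using $e'$. Both satisfy the assumptions of Lemma 2(b). Let $\Gamma,\Gamma'$ be their Schur complements for the set $Z$ of the link. Exchanging $e$ and $e'$ if necessary, assume

$$
|\Gamma'_{ij}|\le|\Gamma_{ij}|. \tag{10}
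$$

*Step 2: crossing the cut twice.* Cross the link with direction $e$ at scale $V/\sqrt\kappa$. Then cross its reverse with direction $e'$ at scale $V$. Put

$$
\psi=\frac{\sqrt\kappa\,\delta_ie^T}{Vv_i},\qquad\psi'=\frac{\delta_ie'^T}{Vv_i},\qquad\Delta=\frac PV\,\eta(\sqrt\kappa\,e-e')^T.
$$

Let $\lambda_0$ be the value of $\hat\lambda$ before these two crossings. For the resulting $\hat x$ and $\mathcal N$, the invariants hold with either choice

$$
(\hat\lambda,\phi)=(\lambda_0,\psi)\qquad\text{or}\qquad(\hat\lambda,\phi)=(\lambda_0+\Delta,\psi'). \tag{11}
$$

Now answer the subproblem, and let $w$ be its minimizer.

*Step 3: the answer is attenuated.* Optimality gives $Hw+q\in\mathcal N$. From the generators added in Step 2,

$$
Hw+q=n_0+ue^T+u'e'^T.
$$

Here the rows of $n_0$ lie in the span of the earlier directions, $u$ is supported on $\{i,j\}\cup Z$, $u'$ is supported on $\{j\}\cup Z$, and $u_j=-\sqrt\kappa\,u'_j$.

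Let $\xi=we$ and $\xi'=we'$. By (9), $\xi=Wu$ and $\xi'=W'u'$. Since $w\perp\mathcal N$, both vectors vanish on $Z$, and $\xi'_j=\sqrt\kappa\,\xi_j$. Eliminating the coordinates in $Z$ gives

$$
\begin{pmatrix}\xi_i\\ \xi_j\end{pmatrix}=\Gamma\begin{pmatrix}u_i\\-\sqrt\kappa\,u'_j\end{pmatrix},\qquad\xi'_i=\Gamma'_{ij}u'_j,\qquad\xi'_j=\Gamma'_{jj}u'_j.
$$

The first system implies $\Gamma_{ij}\xi_i-\Gamma_{ii}\xi_j=\sqrt\kappa\,u'_j\det\Gamma$. Substituting $\xi_j=\Gamma'_{jj}u'_j/\sqrt\kappa$, we obtain

$$
\sqrt\kappa\,\Gamma_{ij}\xi_i=\big(\kappa\det\Gamma+\Gamma_{ii}\Gamma'_{jj}\big)u'_j.
$$

Consequently

$$
\langle\psi',w\rangle=\omega\langle\psi,w\rangle,\qquad\omega=\frac{\Gamma_{ij}\Gamma'_{ij}}{\kappa\det\Gamma+\Gamma_{ii}\Gamma'_{jj}}. \tag{12}
$$

By (10) and Lemma 2(b), $|\omega|\le1/4$.

*Step 4: cancellation.* Take the following affine combination of the two pairs in (11):

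$$
\phi=\frac{\psi'-\omega\psi}{1-\omega},\qquad\hat\lambda=\lambda_0+\frac{\Delta}{1-\omega}.
$$

Affine combinations preserve (I1), (I2) and orthogonality to earlier minimizers. The matrix $\phi$ is supported on row $i$, so it is local. By (12) it is also orthogonal to $w$. Thus (I3) holds.

We used at most $n+1$ directions, each at scale at most $V$. This gives the bound for $\hat x$. The increase of $\|\hat\lambda\|^2$ is at most

$$
\frac{P^2\nu^2}{\|A\|^2V^2}\Big(n-1+\frac{16}9(\kappa+1)\Big)\le\frac{(n+3)\kappa P^2\nu^2}{\|A\|^2V^2}.\qquad∎
$$

**Proof of Theorem 1.**

*Initialization.* Choose a link and a unit vector $e$. With $V=D_x/2$, set

$$
\hat x=Vve^T,\quad\hat\lambda=0,\quad\phi=\frac{\delta_ie^T}{Vv_i},\quad P=4\epsilon,\quad g(x)=-4\epsilon\langle\phi,x\rangle,\quad\mathcal N=\{0\}.
$$

The invariants hold. The value of $P$ will never increase.

*Answering the queries.* When the method submits subproblem $k$, put $\alpha_k=\pi_k(\epsilon)/c_A$. If $\alpha_1+\dots+\alpha_k>1$, go to the final step below. Otherwise there are two cases.

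Suppose the first term attains the minimum in (3). Then the iteration is linearized and $\epsilon=c_A^2\alpha_k^2LD_x^2$. Apply Proposition 3 with $\sigma=\alpha_k/2$ and $V^2=\alpha_kD_x^2/4$. By (8), the new Hessian has norm at most

$$
\frac{64\epsilon\nu^2}{\alpha_k^2D_x^2}=64\nu^2c_A^2L\le L.
$$

Different terms of $g$ use orthogonal directions, so $\nabla g$ remains $L$-Lipschitz.

Otherwise $\sqrt{\kappa_k}\,\epsilon=c_A\alpha_k\|A\|D_xD_\lambda$. Apply Proposition 4 with $V^2=\alpha_kD_x^2/(2n+2)$. By (8), $\|\hat\lambda\|^2$ increases by at most

$$
32(n+1)(n+3)\nu^2c_A^2\,\alpha_kD_\lambda^2\le\alpha_kD_\lambda^2.
$$

In both cases $\|\hat x\|^2$ increases by at most $\alpha_kD_x^2/2$. The answered subproblems have $\sum_k\alpha_k\le1$, so throughout this stage

$$
\|\hat x\|^2\le\tfrac34D_x^2,\qquad\|\hat\lambda\|\le D_\lambda,\qquad P\ge4\epsilon\prod_k(1-\alpha_k/2)\ge2\epsilon.
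$$

*Final step.* This step is reached when the budget is exceeded or the method outputs a point. Attach one more link at scale $D_x/2$. If there is an output, choose the fresh direction orthogonal to its rows as well. With the resulting $\phi$ and $\mathcal N$, define

$$
h(x)=\begin{cases}\frac P2\langle\phi,x\rangle^2,&x\perp\mathcal N,\\+\infty,&\text{otherwise}.\end{cases}
$$

This function is separable. By (I3), all answers already given are correct for the final instance. A deterministic method therefore makes the same queries on it. If the budget was exceeded, its run has $\sum_k\pi_k(\epsilon)>c_A$.

By (I1) and (I2), $(x^*,\lambda^*)=(\hat x,\hat\lambda)$ is a saddle point, and it satisfies the required norm bounds. The function

$$
x\mapsto\mathcal G(x)-\tfrac P2\big(\langle\phi,x\rangle-1\big)^2
$$

is convex. At $\hat x$ it has value zero and a zero subgradient, so it is nonnegative. If the budget was not exceeded, the output has $\langle\phi,x\rangle=0$. Hence $\mathcal G(x)\ge P/2\ge\epsilon$.

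*Dimension.* Since $2\le n\le m$, we use at most $2+(n+1)K\le\frac52mK$ directions. The gradient query points, minimizers and output have at most $3mK$ rows in total. Including (9), each new direction must satisfy at most

$$
3mK+\tfrac52mK+m+\tfrac52m^3K<5m^3K\le d
$$

homogeneous linear equations. It therefore exists. ∎

## C Convergence Analysis of Algorithm 1 and the Optimal Rates

**Proof of Proposition 1.** The quadratic added to $\hat g_k+h$ in (6) has the matrix

$$
M_k=t_k^{-1}I+\beta t_k(1-1/\kappa_k)A^TA\succ0.
$$

For finite $\kappa_k$, its condition number is at most $1+(\kappa_k-1)\beta\|A\|^2t_k^2/\kappa_k$. By (5), this is at most $\kappa_k$.

Write $r_k=Az^k-b$, $\Delta_k=z^k-z^{k-1}$ and $\hat f_k=\hat g_k+h$. Put $\tilde\lambda^k=\lambda^k-(\beta t_k/\kappa_k)A\Delta_k$. Optimality in (6) says that $-A^T\tilde\lambda^k-\Delta_k/t_k\in\partial\hat f_k(z^k)$. Since $\hat f_k\le f$,

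$$
t_k\big(\hat f_k(z^k)-f(x^*)+\langle\tilde\lambda^k,r_k\rangle\big)\le\tfrac12\big(\|z^{k-1}-x^*\|^2-\|z^k-x^*\|^2-\|\Delta_k\|^2\big). \tag{13}
$$

The multiplier update gives

$$
\begin{aligned}
t_k\langle\lambda-\tilde\lambda^k,r_k\rangle
&=\frac{\|\lambda^{k-1}-\lambda\|^2-\|\lambda^k-\lambda\|^2}{2\beta}-\frac{\beta t_k^2}2\|r_k\|^2+\frac{\beta t_k^2}{\kappa_k}\langle A\Delta_k,r_k\rangle\\
&\le\frac{\|\lambda^{k-1}-\lambda\|^2-\|\lambda^k-\lambda\|^2}{2\beta}+\frac{\beta\|A\|^2t_k^2}{2\kappa_k}\|\Delta_k\|^2,
\end{aligned} \tag{14}
$$

where we used Young's inequality and $\kappa_k\ge1$.

Since $x^k-y^k=\theta_k\Delta_k$, both types of iteration satisfy $f(x^k)\le\hat f_k(x^k)+\frac12L_k\theta_k^2\|\Delta_k\|^2$. Convexity of $\hat f_k$ yields

$$
T_kf(x^k)\le T_{k-1}f(x^{k-1})+t_k\hat f_k(z^k)+\frac{L_kt_k^2}{2T_k}\|\Delta_k\|^2. \tag{15}
$$

Add (13)–(15), and use $T_k(Ax^k-b)=T_{k-1}(Ax^{k-1}-b)+t_kr_k$. The terms in $\|\Delta_k\|^2$ cancel by (5). ∎

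**Proof of Theorem 2.** Apply Proposition 1 and maximize over $\|\lambda\|\le2D_\lambda$. This gives

$$
\mathcal E(x^K)\le\frac1{T_K}\Big(\frac{D_x^2}2+\frac{2D_\lambda^2}\beta\Big). \tag{16}
$$

For $\beta=D_\lambda^2/D_x^2$, the right side is $\frac52\bar\epsilon$, where $\bar\epsilon=D_x^2/T_K$.

One of the two terms on the left of (5) is at least $1/2$. Together with $T_k\le T_K$, this shows

$$
\frac{t_k}{\sqrt{T_k}}\ge\frac1{\sqrt2}\min\left\{\frac1{\sqrt{L_k}},\frac{\sqrt{\kappa_k}D_x}{\|A\|D_\lambda\sqrt{T_K}}\right\}=\sqrt{\frac{T_K}2}\,\pi_k(\bar\epsilon).
$$

Also $t_k/\sqrt{T_k}\le2(\sqrt{T_k}-\sqrt{T_{k-1}})$. Summing gives $\sum_k\pi_k(\bar\epsilon)\le\sqrt8$. On the other hand, (3) and (4) give $\sum_k\pi_k(8\epsilon_K)\ge\sqrt8$. The sum is strictly increasing in $\epsilon$, so $\bar\epsilon\le8\epsilon_K$ and $\mathcal E(x^K)\le20\epsilon_K$. ∎

**Proof of Theorem 3.** The upper bound is Theorem 2. A method that obeys the schedule has total progress at most $c_A$ at accuracy $c_A^2\epsilon_K$, because $\pi_k(c_A^2\epsilon)\le c_A\pi_k(\epsilon)$. Theorem 1 gives the lower bound.

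Now let all iterations be linearized, and put $B=\|A\|D_xD_\lambda$. The first term in (3) is the smaller one for the largest coupling bounds, so

$$
\sum_k\pi_k(\epsilon)=\min_{0\le j\le K}\left(j\sqrt{\frac\epsilon{LD_x^2}}+\frac\epsilon B\sum_{k>j}\sqrt{\kappa_{(k)}}\right).
$$

At $\epsilon=\mu$, one of the two summands is at least one for every $j$. At $\epsilon=\mu/4$, the index attaining (7) gives a value of at most $\frac12+\frac14$. Hence $\mu/4\le\epsilon_K\le\mu$. ∎

**Proof of Corollary 1.** Formula (7) becomes

$$
\mu=\max_{N\le j\le K}\min\left\{\frac{LD_x^2}{j^2},\frac B{\sqrt\kappa\,(K-j)}\right\}.
$$

The choices $j=K$ and $j=N$ bound $\mu$ below by each of the two claimed terms. An index $j\ge K/2$ contributes at most $4LD_x^2/K^2$. An index $N\le j<K/2$ contributes at most $\min\{LD_x^2/N^2,\,2B/(\sqrt\kappa K)\}$. ∎

**Proof of Corollary 2.** If at least $\delta K$ iterations have $\kappa_k\ge\delta K^2$, then

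$$
\sum_k\pi_k(C/K^2)\ge\delta\min\left\{\sqrt{\frac C{LD_x^2}},\frac{\sqrt\delta\,C}B\right\}.
$$

This is at least one for a large constant $C$, so $\epsilon_K\le C/K^2$.

Conversely, suppose $\epsilon_K\le C/K^2$ for all $K$. If fewer than $\delta K$ iterations have $\kappa_k\ge\delta K^2$, then

$$
1\le\sum_k\pi_k(C/K^2)\le\delta\sqrt{\frac C{LD_x^2}}+\frac{\sqrt\delta\,C}B.
$$

This is impossible for a sufficiently small $\delta$ independent of $K$.

Finally, let $\kappa_k=\Theta(k^p)$. The sum in (7) is $\Theta(K^{1+p/2})$ for $j\le K/2$, and the other indices contribute $O(K^{-2})$. The choice $j=0$ gives the matching lower bound. ∎

**Proof of Proposition 2.** Here (5) reads $Lt_k^2=T_k$, so $\rho T_k=\beta t_k^2$. Comparing optimality conditions shows that $z^k$ minimizes the $1$-strongly convex function

$$
\Psi_k(x)=\tfrac12\|x\|^2+\sum_{j\le k}t_j\big(\hat f_j(x)+\langle\lambda^j,Ax-b\rangle\big).
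$$

This also holds for $k=0$. Therefore

$$
\Psi_k(z^k)\ge\Psi_{k-1}(z^{k-1})+\tfrac12\|\Delta_k\|^2+t_k\big(\hat f_k(z^k)+\langle\lambda^k,r_k\rangle\big).
$$

Summing, and using $\Psi_K(z^K)\le\Psi_K(x^*)\le\frac12D_x^2+T_Kf(x^*)$, gives

$$
\sum_{k=1}^Kt_k\big(\hat f_k(z^k)-f(x^*)+\langle\lambda^k,r_k\rangle\big)\le\tfrac12D_x^2-\tfrac12\sum_{k=1}^K\|\Delta_k\|^2.
$$

This replaces the sum of (13), with $\tilde\lambda^k=\lambda^k$. Inequalities (14) and (15) are unchanged, so (16) holds. Finally,

$$
\sqrt{T_k}-\sqrt{T_{k-1}}\ge\frac{t_k}{2\sqrt{T_k}}=\frac1{2\sqrt L},
$$

so $T_K\ge K^2/(4L)$. Substituting this and $\beta=\rho L$ into (16) proves the claim. ∎
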